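\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\numberwithin{equation}{section}

\title[Continuous multipliers in second-order conditions]{Continuous multipliers in second-order optimality conditions for multiobjective optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
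We prove that the Fritz John multipliers in the second-order necessary conditions for a weak Pareto efficient solution $\hat x$ can be chosen to depend continuously on the critical direction, with an arbitrarily small loss in the second-order inequality. The data are strictly differentiable mappings between Banach spaces, the convex constraint set may have empty interior, and Robinson's qualification is not assumed. At degenerate points, continuity excludes candidates that pass the classical, the index and the $2$-regularity tests. We also prove a converse. In finite dimensions, for a semialgebraic constraint set, the new condition holds if and only if $\hat x$ becomes a solution after a strictly differentiable perturbation of size $o(\|x-\hat x\|^2)$. A uniform version of the condition has the same property in all Banach spaces when the degeneracy has finite codimension.
\end{abstract}

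\maketitle

\section{Introduction}

Let $X$, $Y$ and $Z$ be real Banach spaces, let $D\subset X$ be open, and let $Q\subset Z$ be closed and convex. For mappings $F=(f_1,\ldots,f_m)\colon D\to\R^m$, $H\colon D\to Y$ and $G\colon D\to Z$, we study the problem
\begin{equation*}
(P)\qquad
\begin{cases}
\text{Min}_{\R^m_+}\,F(x)\\
\text{subject to } H(x)=0,\ G(x)\in Q.
\end{cases}
\end{equation*}
Second-order necessary conditions for $(P)$ usually say that each critical direction at a solution $\hat x$ has a multiplier for which a certain inequality holds. Our aim is to show that the multiplier can be chosen continuously in the direction, and that the resulting condition has a converse.

P\'ales and Zeidan \cite{PZ} obtained second-order conditions for scalar problems with strictly differentiable constraints. Huy, Kien, Lee and Tuyen \cite[Theorem 3.3]{HKLT} stated an extension to $(P)$ for $C^{1,1}$ objectives. They assume that $H'(\hat x)$ has closed range, that $Q$ has interior points, and that the unit ball of $X^*$ is weak$^*$ sequentially compact. No constraint qualification is imposed. However, if the data are smooth and $H'(\hat x)$ is not onto, their conclusion holds at every feasible point: one takes $y^*\ne0$ annihilating the range of $H'(\hat x)$ and changes its sign when necessary.

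Much more is known in the nondegenerate case. The curvature term contributed by $Q$ goes back to Kawasaki \cite{Kaw} and Cominetti \cite{Com}, and Penot \cite{Pen} sharpened it by means of compound tangent sets; see also \cite{BS}. For scalar and vector problems in Banach spaces, Gfrerer \cite{G06} found conditions which, in the nondegenerate case, are the best that a second-order analysis can give. Recent work treats nonconvex constraint sets \cite{BGYZZ,GYZ}. For degenerate points there are two main approaches. The first is based on $2$-regularity and is due to Avakov \cite{Av}; see \cite{AAI,IS} for extensions and \cite{G07} for related conditions with abstract constraints. The second bounds the index of the Hessian of the Lagrangian; see \cite[Chapter 20]{AS}, Arutyunov \cite{Ar}, and Arutyunov and Pereira \cite{AP}. These conditions examine one critical direction, or one sequence of directions, at a time. We know of no earlier multiplier rule that characterizes the second-order expansions compatible with optimality at degenerate points of arbitrary finite corank.

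Our main result, Theorem \ref{main}, provides a continuous family of normalized multipliers along a continuous family of critical directions. It requires only strict differentiability and a relative interior condition, which follows both from the assumptions of \cite{HKLT} and from Robinson's qualification. Continuity forbids the change of sign described above. The theorem implies a rule of Avakov's type (Corollary \ref{avakov}), and it excludes points that pass the tests of Avakov and Arutyunov (Example \ref{degree}). For a single direction it yields \cite[Theorem 3.3]{HKLT} in a corrected form; Example \ref{counter} shows that the correction is needed.

Theorem \ref{converse} shows that our conditions cannot be improved in the following sense: they hold if and only if $\hat x$ solves some strictly differentiable problem with the same second-order expansion. This carries a characterization in the spirit of \cite{G06} over to degenerate problems. The perturbed constraints need not be of class $C^2$, so we make no such claim within that narrower class.

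The proofs use a Lyusternik--Graves iteration with parameters and Browder's partition of unity argument \cite{Br}. The idea behind the converse, that zeros of a mapping can be removed by a small perturbation when an associated sphere-valued mapping extends, is known in the theory of equations; see Franek and Kr\v{c}\'al \cite[Lemma 3.3]{FK}.

Section \ref{S2} contains the definitions and two selection results. The necessary conditions are proved in Section \ref{S3} and the converse in Section \ref{S4}.

\section{Second-order variations and continuous selections}\label{S2}

We write $B(x,r)$ for an open ball, $B_X$ for the closed unit ball of $X$, and $\delta^*(\lambda;S):=\sup_{s\in S}\la\lambda,s\ra$, with $\sup\emptyset=-\infty$. Throughout, $\hat x$ is a feasible point of $(P)$ at which $F$, $H$ and $G$ are strictly differentiable. Put $E:=\R^m\times Y\times Z$ and
\begin{gather*}
\Phi(x):=\big(F(x)-F(\hat x),\,H(x),\,G(x)-G(\hat x)\big),\qquad A:=\Phi'(\hat x),\\
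C:=(-\R^m_+)\times\{0\}\times(Q-G(\hat x)).
\end{gather*}
Thus $\Phi(\hat x)=0\in C$, and the Lipschitz constant of $\Phi-A$ on $B(\hat x,r)$ tends to $0$ with $r$. After shrinking $D$, we assume that $\Phi$ is continuous.

\subsection{Second-order variations}
Set
\[
\K:=\cone C+AX,\qquad E_0:=\overline{\operatorname{span}}\,\K,
\]
and let $\pi\colon E\to E/E_0$ be the quotient mapping. Note that $\pi A=0$ and $\pi(C)=\{0\}$. We call $\hat x$ \emph{degenerate} if $E_0\neq E$. The \emph{normalized multipliers} and the \emph{critical directions} form the sets
\begin{align*}
\Lambda&:=\{\lambda\in E^*\mid \|\lambda\|=1,\ \la\lambda,k\ra\le0\ \text{for all }k\in\K\},\\
\mathcal C(\hat x)&:=\{d\in X\mid Ad\in\overline{\cone}\,C\}.
\end{align*}
For $t>0$ define
\[
\Delta_t(d):=\frac{2}{t^2}\big(\Phi(\hat x+td)-tAd\big),\qquad
\PP_t:=\Big\{(d,v)\in X\times E\ \Big|\ tAd+\frac{t^2}2v\in C\Big\}.
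\]

\begin{definition}
A \emph{scale} is a set $I$ which is either $(0,1]$ or the set of terms of a sequence in $(0,1]$ decreasing to $0$. Let $I$ be a scale and let $U\subset X$ be nonempty and convex.
\begin{enumerate}[\rm(i)]
\item A mapping $q\colon U\to E$ is the \emph{second-order derivative of $\Phi$ along $(I,U)$} if, for each $d\in U$, we have $\Delta_t(d')\to q(d)$ as $(t,d')\to(0,d)$ in $I\times U$.
\item The \emph{set of second-order variations} $\PP(I,U)$ consists of the pairs $(d,v)\in U\times E$ for which there are $(d_t,v_t)\in\PP_t\cap(U\times E)$, defined for all small $t\in I$, with $(d_t,v_t)\to(d,v)$ as $t\to0$.
\end{enumerate}
We abbreviate $\PP:=\PP((0,1],X)$.
\end{definition}

The mapping $q$, when it exists, is continuous. The set $\PP(I,U)$ is convex, because each $\PP_t$ is. It is an inner version of the compound tangent set of \cite{Pen}. The set $\PP$ is closed and contains $(0,0)$. If $(d_t,v_t)\in\PP_t$, then $Ad_t+tv_t/2\in\cone C$ and $v_t\in\K$. Therefore
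\begin{equation}\label{crit}
\PP(I,U)\subset\mathcal C(\hat x)\times\overline{\K}.
\end{equation}

\begin{remark}\label{compare}
(i) If $\Phi$ is twice Fr\'echet differentiable at $\hat x$, then $q(d)=\Phi''(\hat x)(d,d)$ along $((0,1],X)$. If $\Phi$ is of class $C^{1,1}$, $E$ is finite-dimensional and $U$ is compact, then the mappings $\Delta_t$ are uniformly bounded and uniformly Lipschitz on $U$ for small $t$. By the Arzel\`a--Ascoli theorem, every scale then contains one along which $q$ exists.

(ii) For $U=\{d\}$, the possible values of $q(d)$ are the cluster points of $\Delta_t(d)$ as $t\to0$. They form the second-order weak directional derivative $\Phi''(\hat x;d)$ of \cite{PZ}. We use the same notation for $H$, $G$ and the pair $(H,G)$.

(iii) For $d\in\mathcal C(\hat x)$, consider the convex set
\[
Q^2(d):=\big\{z\in Z\mid \dist\big(G(\hat x)+tG'(\hat x)d+\tfrac12t^2z,\,Q\big)=o(t^2)\big\}.
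\]
If $z\in Q^2(d)$ and $d\in U$, then $(d,(0,0,z))\in\PP(I,U)$ for every scale $I$. The set $Q^2(d)$ contains the set $2Q^\circ(G(\hat x),G'(\hat x)d)$ used in \cite{HKLT}.
\end{remark}

Our only structural assumption is the following condition, which is familiar from the first-order theory \cite[Section 3.1]{BS}:
\begin{equation}\tag{R}\label{R}
\K\ \text{has nonempty interior relative to }E_0.
\end{equation}

\begin{lemma}\label{suffR}
Condition \eqref{R} holds in each of the following cases:
\begin{enumerate}[\rm(i)]
\item $H'(\hat x)X$ is closed and $\operatorname{int}Q\ne\emptyset$; then $E_0=\R^m\times H'(\hat x)X\times Z$;
\item Robinson's qualification holds, that is, the origin is an interior point of $\{0\}\times(Q-G(\hat x))-(H,G)'(\hat x)X$; then $E_0=E$;
\item $Y$ and $Z$ are finite-dimensional.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The closed subspace $\R^m\times H'(\hat x)X\times Z$ contains $\K$. Let $\mathbf 1:=(1,\ldots,1)$ and $z_0\in\operatorname{int}Q-G(\hat x)$. Let $(a,y,z)$ be a point of this subspace close to $(-\mathbf 1,0,z_0)$. By the open mapping theorem, $y=H'(\hat x)u$ for a small vector $u$. Then $(a,y,z)-Au\in C$, so $(a,y,z)\in\K$.

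(ii) By the Robinson--Ursescu theorem (see \cite[Section 2.3]{BS}), the set $\{0\}\times(Q-G(\hat x))-(H,G)'(\hat x)B_X$ contains a ball $B'$. Hence $\K$ contains $\{a\mid a_j<-\|f_j'(\hat x)\|\ \text{for all }j\}\times B'$.

(iii) A nonempty finite-dimensional convex set has nonempty relative interior.
\end{proof}

Assume \eqref{R}, and put
\[
C_1:=(C\cap B_E)+(-\mathbf 1,0,0)\subset C,\qquad \M:=C_1-AB_X.
\]
Since $\K=\bigcup_{n\ge1}n\big((C\cap B_E)-AB_X\big)$, Baire's theorem in $E_0$ gives $e\in E_0$ and $\rho>0$ with
\begin{equation}\label{ball}
e+\rho B_{E_0}\subset\overline{\M}.
\end{equation}
We fix such $e$ and $\rho$ whenever \eqref{R} is assumed. Taking support functions in \eqref{ball}, we get
\begin{equation}\label{dualball}
\la\lambda,e\ra+\rho\|\lambda|_{E_0}\|\le\delta^*(\lambda;C)+\|A^*\lambda\|\qquad\text{for all }\lambda\in E^*.
\end{equation}

\subsection{Continuous selections}
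The first lemma is a standard form of the argument in \cite{Br}.

\begin{lemma}\label{select}
Let $\Gamma$ be a mapping from a metric space $T$ to the convex subsets of a normed space. Suppose that each point of $T$ has a neighborhood on which the sets $\Gamma(\tau)$ have a common element. Then $\Gamma$ has a locally Lipschitz selection.
\end{lemma}

\begin{proof}
Take a locally finite, locally Lipschitz partition of unity $(\psi_i)$ subordinate to these neighborhoods. Choose $l_i$ belonging to $\Gamma(\tau)$ whenever $\psi_i(\tau)>0$. Then $\sum_i\psi_il_i$ is the required selection.
\end{proof}

In particular, the lemma applies when $\Gamma(\tau)$ is nonempty and is cut out of a fixed convex set by finitely many strict convex inequalities that depend continuously on $\tau$.

A mapping $S\colon T\rightrightarrows E$ with nonempty, possibly unbounded, values is \emph{Hausdorff continuous} if the Hausdorff distance between $S(\tau)$ and $S(\sigma)$ tends to $0$ as $\tau\to\sigma$, for each $\sigma\in T$. In that case $\dist(y,S(\tau))$ is continuous in $(y,\tau)$, and $\delta^*(\lambda;S(\tau))$ is upper semicontinuous in $\tau$ for each $\lambda$.

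\begin{proposition}\label{separate}
Let $T$ be a metric space, let $y\colon T\to E$ and $\beta\colon T\to(0,\infty)$ be continuous, and let $S\colon T\rightrightarrows E_0$ be Hausdorff continuous with nonempty convex values. Put
\[
T_0:=\{\tau\in T\mid\dist(y(\tau),S(\tau))\le3\beta(\tau)\}.
\]
Suppose that there is a continuous mapping $g\colon T_0\to(E/E_0)\setminus\{0\}$ with $\|g-\pi y\|<2\beta$ on $T_0$. Then there is a locally Lipschitz mapping $\lambda\colon T\to E^*$ such that
\[
\|\lambda(\tau)\|=1,\qquad \la\lambda(\tau),y(\tau)\ra>\delta^*(\lambda(\tau);S(\tau))-2\beta(\tau)\qquad\text{for all }\tau\in T.
\]
\end{proposition}

\begin{proof}
At each point of $T_0$ the system
\[
\|p\|<2\beta,\qquad\|\pi(y+p)-g\|<\|g\|
\]
has a solution $p\in E$, by the definition of the quotient norm. Lemma \ref{select} gives a continuous solution $p\colon T_0\to E$. It satisfies $\pi(y+p)\ne0$.

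Put $\phi:=\dist(y,S)$. Define $z:=y+\min\{1,3-\phi/\beta\}\,p$ on $T_0$ and $z:=y$ elsewhere. This mapping is continuous, since the two formulas agree where $\phi=3\beta$. If $\phi\le2\beta$, then $z\notin E_0$. If $\phi>2\beta$, then $\dist(z,S)\ge\phi-2\beta>0$. Thus $\dist(z,S)>0$ everywhere.

By the separation theorem, the convex set
\[
\Gamma(\tau):=\{\lambda\in E^*\mid\la\lambda,z(\tau)\ra>\delta^*(\lambda;S(\tau))\}
\]
is nonempty. Each of its elements belongs to $\Gamma(\tau')$ for $\tau'$ near $\tau$, and $0\notin\Gamma(\tau)$. Take a selection by Lemma \ref{select} and divide it by its norm. The assertion follows because $\|z-y\|<2\beta$.
\end{proof}

\section{Optimality conditions}\label{S3}

\begin{definition}
The point $\hat x$ is a \emph{local weak Pareto efficient solution} of $(P)$ if it has a neighborhood containing no feasible point $x$ with $f_j(x)<f_j(\hat x)$ for all $j$.
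\end{definition}

Optimality enters the proofs only through the next lemma. It takes the place of a Lyapunov--Schmidt reduction, and it does not require $E_0$ or $\ker A$ to be complemented.

\begin{lemma}\label{reduce}
Let $\hat x$ be a local weak Pareto efficient solution of $(P)$ and let \eqref{R} hold. Then there are $\kappa>0$, with $B(\hat x,2\kappa)\subset D$, and a continuous mapping $\xi$ from
\[
\Omega:=\{(x,c,s)\in B(\hat x,\kappa)\times C\times(0,\kappa)\mid \|c\|<\kappa,\ \|\Phi(x)-c-se\|<\kappa s\}
\]
to $X$ such that $\|\xi(x,c,s)-x\|\le s$ and $\pi\Phi(\xi(x,c,s))\ne0$ on $\Omega$.
\end{lemma}

\begin{proof}
Put $\eta:=\rho/13$. Choose $\kappa\in(0,\min\{\eta,1\})$ such that $B(\hat x,2\kappa)\subset D$, the point $\hat x$ is weakly efficient on this ball, and $\Phi-A$ is $\eta$-Lipschitz on it. By Lemma \ref{select}, there is a continuous mapping $(u,b)\colon E\to B_X\times C_1$ with
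\begin{equation}\label{step}
\|e+y-b(y)+Au(y)\|<\dist(e+y,\M)+\eta\qquad\text{for all }y\in E.
\end{equation}
Given $(x,c,s)\in\Omega$, put $s_n:=2^{-n-1}s$, $x_0:=x$, $c_0:=(1-s)c$, and
\[
y_n:=\frac{\Phi(x_n)-c_n}{s_n}-2e,\qquad x_{n+1}:=x_n+s_nu(y_n),\qquad c_{n+1}:=c_n+s_nb(y_n).
\]
The points $x_n$ stay in $B(\hat x,2\kappa)$ and depend continuously on $(x,c,s)$. They converge to a point $\xi$ with $\|\xi-x_n\|\le2s_n\le 2^{-n}$. Hence $\xi$ is continuous and $\|\xi-x\|\le s$. Since $C_1$ is closed, bounded and convex, the points $c_n$ converge to some $\bar c\in(1-s)c+sC_1$. Thus $\bar c\in C$, and its first $m$ components are negative.

Suppose that $\pi\Phi(\xi)=0$. As $c_n,e\in E_0$ and $\pi A=0$, we have
\[
\|\pi y_n\|=s_n^{-1}\big\|\pi\big(\Phi(x_n)-\Phi(\xi)-A(x_n-\xi)\big)\big\|\le2\eta.
\]
We claim that $\|y_n\|\le10\eta$ for all $n$. First, $y_0=2s^{-1}(\Phi(x)-c-se)+2c$ has norm less than $4\kappa$. Assume that $\|y_n\|\le10\eta$, and choose $y'\in E_0$ with $\|y_n-y'\|\le3\eta$. Then $\|y'\|\le\rho$, so $\dist(e+y_n,\M)\le3\eta$ by \eqref{ball}. Moreover,
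\[
y_{n+1}=2\big(e+y_n-b(y_n)+Au(y_n)\big)+\frac2{s_n}\big(\Phi(x_{n+1})-\Phi(x_n)-A(x_{n+1}-x_n)\big).
\]
By \eqref{step}, $\|y_{n+1}\|\le8\eta+2\eta$, which proves the claim.

It follows that $\Phi(x_n)-c_n\to0$, so $\Phi(\xi)=\bar c$. Then $\xi$ is feasible and decreases every objective, a contradiction.
\end{proof}

Here is our main result.

\begin{theorem}\label{main}
Let $\hat x$ be a local weak Pareto efficient solution of $(P)$, let \eqref{R} hold, and let $\Phi$ have a second-order derivative $q$ along $(I,U)$. Let $T$ be a metric space, assumed compact unless $I=(0,1]$. Let $d\colon T\to U$ be continuous, and let $V\colon T\rightrightarrows E$ be Hausdorff continuous with nonempty convex values such that
\[
\{d(\tau)\}\times V(\tau)\subset\PP(I,U)\qquad\text{for all }\tau\in T.
\]
Then, for every continuous function $\varepsilon\colon T\to(0,\infty)$, there is a locally Lipschitz mapping
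\[
\lambda=(\mu,y^*,z^*)\colon T\to\R^m_+\times Y^*\times Z^*,\qquad\|\lambda(\tau)\|=1,
\]
which satisfies at each $\tau\in T$:
\begin{enumerate}[\rm(i)]
\item the complementarity conditions
\[
z^*\in N(Q;G(\hat x)),\qquad\la z^*,G'(\hat x)d\ra=0,\qquad\mu_j\la f_j'(\hat x),d\ra=0\quad(1\le j\le m),
\]
where $N(Q;\cdot)$ is the normal cone of convex analysis;
\item the first-order condition
\[
\sum_{j=1}^m\mu_jf_j'(\hat x)+H'(\hat x)^*y^*+G'(\hat x)^*z^*=0;
\]
\item the second-order condition
\[
\la\lambda(\tau),q(d(\tau))\ra>\delta^*(\lambda(\tau);V(\tau))-\varepsilon(\tau).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\kappa$, $\Omega$ and $\xi$ from Lemma \ref{reduce}. Omitting the argument $\tau$, put
\[
\beta:=\frac{\varepsilon}{2+6\|e\|/\kappa},\qquad\alpha:=\frac{6\beta}\kappa,\qquad y:=q(d)-\alpha e,\qquad S:=V+\K.
\]
The mapping $S$ is Hausdorff continuous, and its values are convex subsets of $E_0$ by \eqref{crit}. Let $T_0$ be the closed set defined in Proposition \ref{separate}. The first three steps construct the mapping $g$ required there.

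\medskip
\textbf{Step 1.} By the definition of $T_0$ and Lemma \ref{select}, there is a continuous mapping $w\colon T_0\to X$ such that
\begin{equation}\label{w}
\dist(y+Aw,\,V+\cone C)<4\beta.
\end{equation}
There is also a continuous function $r\colon T_0\to(0,1]$ such that $\Delta_t(d')$ is defined and
\begin{equation}\label{r}
\|\Delta_t(d')-q(d)\|<\beta\quad\text{whenever } t\in I,\ t\le r,\ d'\in U,\ \|d'-d\|<r.
\end{equation}
Indeed, for each $\tau$ the numbers $r$ with this property form an interval. By the definition of $q$ and the continuity of $d$, $q$ and $\beta$, one such number works on a neighborhood of any given point. So Lemma \ref{select} applies.

\medskip
\textbf{Step 2.} For $t\in I$ and $\tau\in T_0$, put $R:=t(\|d\|+1)+t^2(\|w\|+\alpha)$. Call $t$ \emph{admissible} for $\tau$ if the following two conditions hold:
\begin{enumerate}[\rm(a)]
\item $t\le r$, $R<\kappa$, and $\Phi-A$ is Lipschitz on $B(\hat x,R)$ with constant $\beta/(\|w\|+\alpha)$;
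\item there is $(d',c)\in U\times C$ such that
\begin{equation}\label{dc}
\|d'-d\|<r,\qquad\|c\|<\kappa,\qquad\Big\|\frac2{t^2}(tAd'-c)+y+Aw\Big\|<4\beta.
\end{equation}
\end{enumerate}
Fix $\sigma\in T_0$. We claim that $t$ is admissible for $\tau$ whenever $(t,\tau)\in I\times T_0$ is close enough to $(0,\sigma)$. For (a), this follows from strict differentiability. For (b), use \eqref{w} to choose $v\in V(\sigma)$, $\gamma\ge0$ and $b\in C$ with
\[
\|y(\sigma)+Aw(\sigma)-v-\gamma b\|<4\beta(\sigma).
\]
Take $(d_t,v_t)\in\PP_t\cap(U\times E)$ converging to $(d(\sigma),v)$, and put
\[
c_t:=tAd_t+\tfrac12t^2v_t\in C,\qquad c_t':=c_t+\tfrac12t^2\gamma(b-c_t).
\]
Then $c_t'\in C$ for small $t$, $c_t'\to0$, and
\[
\frac2{t^2}(tAd_t-c_t')=-v_t-\gamma(b-c_t)\to-v-\gamma b.
\]
Thus $(d',c)=(d_t,c_t')$ satisfies \eqref{dc} for $(t,\tau)$ near $(0,\sigma)$, as claimed.

By the claim and Lemma \ref{select}, there is a continuous function $\bar t\colon T_0\to(0,1]$ such that every $t\in I$ with $t\le\bar t(\tau)$ is admissible for $\tau$. If $I=(0,1]$, put $t(\tau):=\bar t(\tau)$. Otherwise $T_0$ is compact, and we let $t(\tau)$ be a constant in $I$ that lies below all values of $\bar t$. In both cases $t(\cdot)$ is continuous and admissible. The inequalities \eqref{dc} are convex in $(d',c)$. So Lemma \ref{select} gives a continuous mapping $(d',c)\colon T_0\to U\times C$ that satisfies them with $t=t(\tau)$.

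\medskip
\textbf{Step 3.} On $T_0$ put $x:=\hat x+td'+t^2w/2$ and $s:=\alpha t^2/2$. By (a) and \eqref{r},
\[
\Big\|\frac2{t^2}\big(\Phi(x)-tAd'\big)-q(d)-Aw\Big\|<2\beta.
\]
Together with \eqref{dc}, this gives
\[
\|\Phi(x)-c-se\|<6\beta t^2/2=\kappa s.
\]
Also $\|x-\hat x\|<R<\kappa$ and $s<R$. Hence $(x,c,s)\in\Omega$, and
\[
g:=\frac2{t^2}\,\pi\Phi(\xi(x,c,s))
\]
is continuous and nowhere zero on $T_0$. The point $\xi(x,c,s)$ lies in $B(\hat x,R)$, within distance $t^2(\|w\|+\alpha)/2$ of $\hat x+td'$. Since $\pi A=0$, condition (a) yields $\|g-\pi\Delta_t(d')\|\le\beta$. As $\pi y=\pi q(d)$, we obtain $\|g-\pi y\|<2\beta$ from \eqref{r}.

\medskip
\textbf{Step 4.} Proposition \ref{separate} now gives a locally Lipschitz mapping $\lambda$ on $T$, of norm one, with
\[
\la\lambda,q(d)\ra>\delta^*(\lambda;V)+\delta^*(\lambda;\K)-2\beta-\alpha\|e\|.
\]
In particular $\delta^*(\lambda;\K)$ is finite. Since $\K$ is a cone, this number is $0$ and $\lambda\in\Lambda$. As $2\beta+\alpha\|e\|=\varepsilon$, we have (iii). The inclusion $\lambda\in\Lambda$ gives $\mu\ge0$, $z^*\in N(Q;G(\hat x))$ and (ii). Finally,
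\[
0=\la\lambda,Ad\ra=\sum_j\mu_j\la f_j'(\hat x),d\ra+\la z^*,G'(\hat x)d\ra.
\]
Every term on the right is nonpositive because $d$ is critical. This proves (i).
\end{proof}

\begin{remark}
(i) Taking $U=\{0\}$ and $V=\{0\}$ shows that $\Lambda\neq\emptyset$.

(ii) If $E_0=E$, then $\la\lambda,e\ra\le-\rho$ on $\Lambda$ by \eqref{dualball}, so multipliers can be averaged without producing $0$. The main gain from continuity is therefore at degenerate points, where $\Lambda$ contains opposite vectors.

(iii) One cannot take $\varepsilon=0$, even with a nonstrict inequality. On $X=\R$, without constraints, let $f_1=x_+^2-2x_-^2$ and $f_2=x_-^2-2x_+^2$, where $x_\pm:=\max\{\pm x,0\}$. Then $0$ is weakly efficient and $q=2F$. The inequality $\la\mu(d),q(d)\ra\ge0$ requires $\mu_1\ge2\mu_2$ for $d>0$ and $\mu_2\ge2\mu_1$ for $d<0$. A continuous $\mu\ge0$ would have to vanish at $d=0$.
\end{remark}

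We next specialize to one direction. As in \cite{HKLT}, for $f\in C^{1,1}(D)$ let $\partial^2f(\hat x)(d)$ be the Clarke subdifferential of $\la f'(\cdot),d\ra$ at $\hat x$.

\begin{corollary}\label{single}
Let $\hat x$ be a local weak Pareto efficient solution of $(P)$, let \eqref{R} hold, and let $f_j\in C^{1,1}(D)$ for all $j$. Let $d\in\mathcal C(\hat x)$, and let $W\subset(H,G)''(\hat x;d)$ be a convex set such that $\pi$ is constant on $\{0\}\times W$. Then there is $(\mu,y^*,z^*)\in\Lambda$ which satisfies {\rm(i)} and {\rm(ii)} of Theorem \ref{main} and
\begin{equation}\label{old}
\sum_{j=1}^m\mu_j\sup_{L\in\partial^2f_j(\hat x)(d)}\la L,d\ra\ \ge\ \delta^*\big(-(y^*,z^*);W\big)+\delta^*\big(z^*;Q^2(d)\big).
\end{equation}
\end{corollary}

\begin{proof}
Conditions (i) and (ii) hold for every element of $\Lambda$, as in Step 4 above. If $W$ or $Q^2(d)$ is empty, the right side of \eqref{old} is understood as $-\infty$. So assume that both sets are nonempty.

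Let $a_j$ be the $j$th supremum in \eqref{old}. It equals the Clarke derivative of $\la f_j'(\cdot),d\ra$ at $\hat x$ in the direction $d$; see \cite[Proposition 2.1.2]{Cl}. The $j$th component of $\Delta_t(d)$ is
\[
\frac2{t^2}\int_0^t\la f_j'(\hat x+sd)-f_j'(\hat x),d\ra\,ds.
\]
It is therefore bounded as $t\to0$, with upper limit at most $a_j$. We need an element of $\Lambda$ that is nonnegative on the convex set
\[
S:=\{(a,n)-(0,0,z)\mid n\in W,\ z\in Q^2(d)\}.
\]

If $E_0\ne E$, then $\pi(S)$ is a single point by \eqref{crit}. A unit functional that vanishes on $E_0$, taken with a suitable sign, has the required property.

Let $E_0=E$, and let $p=(a,n)-(0,0,z)\in S$. Along some scale, $\Delta_t(d)\to(a',n)$ with $a'\le a$. Apply Theorem \ref{main} with $T$ a single point, $U=\{d\}$ and $V=\{(0,0,z)\}$. For every $\varepsilon>0$ we get $\lambda\in\Lambda$ with $\la\lambda,p\ra>-\varepsilon$. Hence $p\notin\operatorname{int}\K$. It remains to separate $S$ from $\operatorname{int}\K$.
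\end{proof}

In the setting of Lemma \ref{suffR}(i), \cite[Theorem 3.3]{HKLT} asserts \eqref{old}, with $2Q^\circ(G(\hat x),G'(\hat x)d)$ in place of $Q^2(d)$, for $W=K\times M$ and arbitrary convex sets $K\subset H''(\hat x;d)$ and $M\subset G''(\hat x;d)$. Corollary \ref{single} gives this assertion under two provisos: $K\times M\subset(H,G)''(\hat x;d)$, and either $H'(\hat x)$ is onto or $K$ has at most one point. Neither proviso can be omitted.

\begin{example}\label{counter}
In both cases below, $m=1$, $Q=-\R_+$, the data are extended by continuity and are of class $C^{1,1}$, and $\hat x=0$ is the only feasible point. The curvature term of $Q$ vanishes.

(i) On $\R^2$ let $f=-x_1$, $H=x_2-x_1^2\sin\log|x_1|$ and $G=x_1^2-H$. The derivative $H'(0)$ is onto, and every multiplier has $\mu=0$ and $y^*=z^*>0$. For $d=(1,0)$ we have $H''(0;d)=[-2,2]$ and $G''(0;d)=[0,4]$. With $K=\{-2\}$ and $M=\{0\}$, inequality \eqref{old} becomes $0\ge2y^*$, which is false.

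(ii) On $\R$ let $f=-x$ and, with $\ell:=\log|x|$,
\[
H=x^2\big(\cos^2(\sqrt2\,\ell)+x^2\big)\sin\ell,\qquad G=x^2\cos2\ell.
\]
If $x\neq0$ and $H(x)=0$, then $G(x)=x^2>0$. By Kronecker's density theorem, $(H,G)''(0;1)$ contains $K\times M:=[-2,2]\times\{-2\}$. Every multiplier has $\mu=0$ and $z^*\ge0$. Inequality \eqref{old} becomes $0\ge2|y^*|+2z^*$, which is false.
\end{example}

Families of directions give information at degenerate points. We first derive a condition of $2$-regularity type.

\begin{corollary}\label{avakov}
Let $\hat x$ be a local weak Pareto efficient solution of $(P)$, let \eqref{R} hold, and let $\dim E/E_0<\infty$. Suppose that $q$ exists along $((0,1],X)$, that $(d,q(d))\in\PP$, and that $q$ is Fr\'echet differentiable at $d$. Then there is $\lambda\in\Lambda$ such that
\[
\la\lambda,\,q(d)+q'(d)(d'-d)-v'\ra\ge0\qquad\text{for all }(d',v')\in\PP.
\]
\end{corollary}

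\begin{proof}
Fix $\eta>0$ and $(d_i,v_i)\in\PP$, $1\le i\le n$. Put $p_i:=q(d)+q'(d)(d_i-d)-v_i$. For $a$ in the standard simplex $T\subset\R^n$ and $\theta\in(0,1)$, let
\[
(d(a),v(a)):=(1-\theta)(d,q(d))+\theta\sum_ia_i(d_i,v_i)\in\PP.
\]
For small $\theta$ we have $\|q(d(a))-v(a)-\theta\sum_ia_ip_i\|\le\theta\eta$ on $T$. Theorem \ref{main}, with $V(a)=\{v(a)\}$ and $\varepsilon=\theta\eta$, gives a continuous mapping $\lambda\colon T\to\Lambda$ with
\[
\sum_ia_i\psi_i(a)>-2\eta,\qquad\text{where }\psi_i(a):=\la\lambda(a),p_i\ra.
\]
By Brouwer's theorem, some $\bar a\in T$ equals the Euclidean projection of $\bar a-\psi(\bar a)$ onto $T$. This means that $\sum_i(a_i-\bar a_i)\psi_i(\bar a)\ge0$ for all $a\in T$. Taking for $a$ the vertices of $T$, we get $\la\lambda(\bar a),p_i\ra>-2\eta$ for all $i$.

These multipliers form a net indexed by $\eta$ and the finite subsets of $\PP$. A weak$^*$ cluster point is nonpositive on $\K$ and satisfies all the required inequalities. To see that it is nonzero, let $E_1$ be a finite-dimensional complement of $E_0$. By \eqref{dualball}, the weak$^*$ continuous function $\lambda\mapsto|\la\lambda,e\ra|+\|\lambda|_{E_1}\|$ has a positive lower bound on $\Lambda$. So the cluster point can be normalized.
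\end{proof}

For instance, let $m=1$, let $G$ be absent, and let the data be of class $C^2$. Taking $v'=0$ and scaling $d'$, we get $\la\lambda,\Phi''(\hat x)(d,d')\ra\ge0$ for all $d'\in\mathcal C(\hat x)$. Thus either $\mu>0$, or $y^*\ne0$, $H'(\hat x)^*y^*=0$ and, by the Farkas lemma,
\begin{equation}\label{avrule}
\nu f'(\hat x)+H'(\hat x)^*y_1^*+\la y^*,H''(\hat x)(d,\cdot)\ra=0
\end{equation}
for some $\nu\ge0$ and $y_1^*\in Y^*$. This is the form of the rule in \cite{Av}. The next example shows that Theorem \ref{main} says more.

\begin{example}\label{degree}
Let $h\colon\R^n\to\R^k$ be of class $C^1$, positively homogeneous of degree two, and nonzero outside the origin. Suppose that $h/|h|\colon S^{n-1}\to S^{k-1}$ is not homotopic to a constant. On $\R\times\R^n$ consider
\[
f(s,u)=-s,\qquad H(s,u)=h(u)+o(s^2+|u|^2),
\]
where $H$ is strictly differentiable at $0$. Here $\Lambda=\{0\}\times S^{k-1}$ and $q(s,u)=(0,2h(u))$.

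Suppose that $0$ is a local solution. Apply Theorem \ref{main} on the closed unit ball of $\R^n$, with $d(u)=(1,u)$, $V=\{0\}$ and $\varepsilon=\min_{S^{n-1}}|h|$. We obtain a continuous mapping $y^*$ from the ball to $S^{k-1}$ which is nowhere opposite to $h/|h|$ on $S^{n-1}$. Then $h/|h|$ is homotopic to $y^*|_{S^{n-1}}$, and hence to a constant. So $0$ is not a local solution, whatever the remainder is. This applies to $h(u)=u|u|$ on $\R$, to $h(u)=u^2$ on $\mathbb C$, and to the Hopf mapping $h(u_1,u_2)=(2u_1\bar u_2,|u_1|^2-|u_2|^2)$ on $\mathbb C^2$.

Now take $h(u)=u^2$ on $\mathbb C$, with a smooth remainder. For each direction and each $\lambda\in\Lambda$, one of $\pm\lambda$ satisfies the classical second-order inequality. The Hessians of both Lagrangians have index $1$, whereas the condition of \cite{Ar} allows any index up to $\operatorname{codim}H'(0)X=2$. Avakov's rule concerns directions with $H''(0)(d,d)=0$, that is, $d=(s,0)$. For these, $H''(0)(d,\cdot)=0$, so \eqref{avrule} holds with $\nu=0$ and any $y^*$. Thus none of these three tests excludes the origin.
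\end{example}

\section{A converse result}\label{S4}

In this section $\hat x$ is only assumed to be feasible.

\begin{definition}
A \emph{second-order perturbation} of $(P)$ is a problem with the same set $Q$ and with data $\widetilde\Phi+(F(\hat x),0,G(\hat x))$, where $\widetilde\Phi$ is defined near $\hat x$, is strictly differentiable at $\hat x$, and satisfies
\[
\widetilde\Phi(x)-\Phi(x)=o(\|x-\hat x\|^2).
\]
We call $\hat x$ a \emph{strict local solution} of this problem if $\widetilde\Phi(x)\notin C$ for all $x\ne\hat x$ near $\hat x$.
\end{definition}

Such a perturbation does not change $A$, $C$, $\Lambda$, the sets $\PP_t$ or the derivatives $q$.

\begin{theorem}\label{converse}
Let \eqref{R} hold and let $\dim E/E_0<\infty$. The following assertions are equivalent:
\begin{enumerate}[\rm(a)]
\item $\hat x$ is a local weak Pareto efficient solution of some second-order perturbation of $(P)$;
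\item $\hat x$ is a strict local solution of some second-order perturbation of $(P)$;
\item there is a continuous mapping $\lambda$ from a punctured ball around $\hat x$ to the unit sphere of $E^*$ such that
\[
\la\lambda(x),\Phi(x)\ra\ge\delta^*(\lambda(x);C)+\|x-\hat x\|^2\|A^*\lambda(x)\|-o(\|x-\hat x\|^2).
\]
\end{enumerate}
Suppose in addition that $X$, $Y$ and $Z$ are finite-dimensional, that $q$ exists along $((0,1],X)$, and that $\PP_t\to\PP$ in the Painlev\'e--Kuratowski sense as $t\to0$. Then these assertions are also equivalent to
\begin{enumerate}[\rm(a)]
\setcounter{enumi}{3}
\item there is a continuous mapping $\lambda\colon\PP\to\Lambda$ such that
\[
\inf_{(d,v)\in\PP}\la\lambda(d,v),\,q(d)-v\ra>-\infty.
\]
\end{enumerate}
\end{theorem}

The convergence $\PP_t\to\PP$ holds whenever $Q$ is semialgebraic, in particular for nonlinear, second-order cone and semidefinite programs. Indeed, for each point $p$ the function $t\mapsto\dist(p,\PP_t)$ is then bounded and semialgebraic, so it has a limit at $0$.

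For the proof, fix a finite-dimensional complement $E_1\subset\{0\}\times Y\times Z$ of $E_0$. Equip it with an inner product, denoted by a dot, with norm $|\cdot|$. Let $\pi_1$ be the projection onto $E_1$ along $E_0$, and put $h:=\pi_1\Phi$. We write $t:=\|x-\hat x\|$.

By a \emph{gauge} we mean a $C^2$ function $\omega$ on an interval $[0,t_0]$ which is positive for $t>0$ and has $\omega(0)=\omega'(0)=\omega''(0)=0$. For every function $\eta\ge0$ with $\eta(t)\to0$ as $t\to0$, there is a gauge with
\begin{equation}\label{gauge}
t^2\eta(t)=o(\omega(t)).
\end{equation}
To see this, take a continuous, strictly increasing majorant $\bar\eta$ of $\eta$ near $0$ with $\bar\eta(0)=0$, and put
\[
\omega(t):=\int_0^t(t-s)\sqrt{\bar\eta(2s)}\,ds\ \ge\ \frac{t^2}8\sqrt{\bar\eta(t)}.
\]
For a gauge $\omega$, let $\Sigma_\omega$ be the set of points $x\ne\hat x$ near $\hat x$ such that
\[
|h(x)|\le2\omega(t)\qquad\text{and}\qquad\Phi(x)-h(x)-\omega(t)e\in C.
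\]

\begin{lemma}\label{perturb}
Let $\omega$ be a gauge, and let $\lambda$ be a continuous mapping from a punctured open ball $B'$ around $\hat x$ to the unit sphere of $E^*$. Suppose that, as $x\to\hat x$ in $\Sigma_\omega$,
\begin{equation}\label{star}
\la\lambda(x),h(x)+\omega(t)e\ra\ge-o(\omega(t)),\qquad\delta^*(\lambda(x);C)+\|A^*\lambda(x)\|\to0.
\end{equation}
Then assertion {\rm(b)} of Theorem \ref{converse} holds.
\end{lemma}

\begin{proof}
Let $\ell(x)\in E_1$ represent the restriction of $\lambda(x)$ to $E_1$. Since $E=E_0\oplus E_1$, there is $\gamma>0$ with $|\ell|+\rho\|\lambda|_{E_0}\|\ge2\gamma$ on $B'$. By \eqref{dualball} and \eqref{star}, for $x\in\Sigma_\omega$ near $\hat x$ we have
\[
\ell\cdot h+\omega|\ell|\ \ge\ \omega\big(|\ell|+\rho\|\lambda|_{E_0}\|-o(1)\big)\ \ge\ \gamma\omega.
\]
Lemma \ref{select} gives a locally Lipschitz mapping $l\colon B'\to E_1$ with $|l-\ell|<\gamma/3$. It is bounded, say by $k$. Since $|h|\le2\omega$ on $\Sigma_\omega$, we get
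\begin{equation}\label{positive}
l\cdot h+\omega|l|>0\qquad\text{on }\Sigma_\omega\text{ near }\hat x.
\end{equation}

We rescale $l$ to make it Lipschitz. Let $\sigma(x)$ be the supremum of the numbers $r\in(0,1]$ such that $B(x,r)\subset B'$ and $l$ is $(1/r)$-Lipschitz on $B(x,r)$. The function $\sigma$ is positive and $1$-Lipschitz, and $\sigma(x)\le t$. If $\sigma(x')\le\sigma(x)$, then
\[
|\sigma(x)l(x)-\sigma(x')l(x')|\le k\|x-x'\|+\sigma(x')|l(x)-l(x')|.
\]
The last term is at most $\|x-x'\|$ if $\|x-x'\|<\sigma(x)$, and at most $2k\|x-x'\|$ otherwise. Hence $\sigma l$, extended by $0$ at $\hat x$, is Lipschitz.

Let $\Pi_a$ be the metric projection of $E_1$ onto its closed ball of radius $a$ about $0$. Define
\begin{equation}\label{tilde}
\widetilde\Phi(x):=\Phi(x)-\omega(t)e-\Pi_{\omega(t)}h(x)+\omega(t)\sigma(x)l(x).
\end{equation}
Then $\widetilde\Phi-\Phi=O(\omega(t))=o(t^2)$. The Lipschitz constants of $h$ and of $x\mapsto\omega(t)$ on $B(\hat x,r)$ tend to $0$ with $r$; for $h$ this follows from $\pi_1A=0$. Also, $(a,p)\mapsto\Pi_ap$ is Lipschitz. So $\widetilde\Phi$ is strictly differentiable at $\hat x$.

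Suppose that $\widetilde\Phi(x)\in C$ for some $x\ne\hat x$ close to $\hat x$. Applying $\pi_1$ to \eqref{tilde}, we find
\begin{equation}\label{opposite}
h-\Pi_\omega h=-\omega\sigma l.
\end{equation}
As $\sigma|l|\le1$ near $\hat x$, it follows that $|h|\le2\omega$. Moreover, $\widetilde\Phi(x)=\Phi(x)-h-\omega e$. Thus $x\in\Sigma_\omega$, and \eqref{positive} shows that $l\ne0$. By \eqref{opposite}, $h$ is then a negative multiple of $l$ and $|h|>\omega$. So $l\cdot h<-\omega|l|$, contrary to \eqref{positive}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
The implication (b)$\Rightarrow$(a) is clear.

\medskip
(a)$\Rightarrow$(c). Assertion (c) is unchanged by second-order perturbations, so we may assume that $\hat x$ solves $(P)$ itself. Take $\kappa$, $\Omega$ and $\xi$ from Lemma \ref{reduce}. Let $\nu(t)>0$ be a continuous function, tending to $0$ with $t$, that bounds the Lipschitz constant of $\Phi-A$ on $B(\hat x,3t)$. On a small punctured ball $T$ around $\hat x$, put
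\[
\beta:=2\nu(t)t^2,\qquad\alpha:=6\beta/\kappa,\qquad y:=\Phi(x)-\alpha e,\qquad S:=C-t^2AB_X.
\]
Let $T_0$ be as in Proposition \ref{separate}. Lemma \ref{select} gives a continuous mapping $(u,c)\colon T_0\to B_X\times C$ with $\|y-c+t^2Au\|<4\beta$. If the ball is small enough, then $\alpha\le t^2\le t/2$, $2t<\kappa$ and
\[
\|c\|\le\|y\|+t^2\|A\|+4\beta<\kappa.
\]
Furthermore,
\[
\|\Phi(x+t^2u)-c-\alpha e\|<4\beta+\nu(t)t^2<\kappa\alpha.
\]
Hence $(x+t^2u,c,\alpha)\in\Omega$. The value of $\xi$ at this point lies within $2t^2$ of $x$. So $g:=\pi\Phi(\xi(x+t^2u,c,\alpha))$ is continuous, is nowhere zero, and satisfies $\|g-\pi y\|\le\beta$. Proposition \ref{separate} now yields (c), because
\[
\delta^*(\lambda;S)=\delta^*(\lambda;C)+t^2\|A^*\lambda\|\qquad\text{and}\qquad2\beta+\alpha\|e\|=o(t^2).
\]

\medskip
(c)$\Rightarrow$(b). Bound the remainder in (c) by $t^2\eta(t)$, where $\eta(t)\to0$, and choose $\omega$ by \eqref{gauge}. For $x\in\Sigma_\omega$ we have $\Phi(x)-h-\omega e\in C$, so (c) gives
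\[
\la\lambda,h+\omega e\ra\ge t^2\|A^*\lambda\|-t^2\eta(t).
\]
This implies the first relation in \eqref{star}. The left side is $O(\omega)=o(t^2)$ on $\Sigma_\omega$, so $\|A^*\lambda\|\to0$ there. Finally, (c) gives $0\le\delta^*(\lambda;C)\le\|\Phi(x)\|+t^2\eta(t)\to0$. Thus Lemma \ref{perturb} applies.

\medskip
(a)$\Rightarrow$(d). Apply Theorem \ref{main} to the perturbed problem, with $I=(0,1]$, $U=X$, $T=\PP$, $V(d,v)=\{v\}$ and $\varepsilon=1$.

\medskip
(d)$\Rightarrow$(b). Denote the mapping in (d) by $\lambda_0$, and let $-k\le0$ be a lower bound for the infimum. For $s>0$ we have $q(sd)=s^2q(d)$. Also, $\PP$ is invariant under $(d,v)\mapsto(sd,s^2v)$, since this mapping takes $\PP_{st}$ onto $\PP_t$. Therefore
\begin{equation}\label{scaled}
\big\la\lambda_0(d/t,v/t^2),\,q(d)-v\big\ra\ge-kt^2\qquad\text{for all }(d,v)\in\PP,\ t>0.
\end{equation}
For $(d,v)\in X\times E$, let $(d^\sharp,v^\sharp)$ be its Euclidean projection onto the closed convex set $\PP$. Put $N:=1+\max_{\|d\|=1}\|q(d)\|$ and
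\[
\eta(t):=kt^2+\sup\big\{\|\Delta_t(d)-v-q(d^\sharp)+v^\sharp\|\ \big|\ (d,v)\in\PP_t,\ \|d\|=1,\ \|v\|\le N\big\},
\]
where an empty supremum is read as $0$. If $t_n\to0$, every bounded sequence $(d_n,v_n)\in\PP_{t_n}$ has a subsequence converging to a point $(d,v)\in\PP$. Along it, the projections converge to $(d,v)$ and $\Delta_{t_n}(d_n)\to q(d)$. Hence $\eta(t)\to0$. Choose $\omega$ by \eqref{gauge}.

For $x=\hat x+td$ with $\|d\|=1$ and small $t>0$, put
\[
v:=\Delta_t(d)-\frac2{t^2}\big(h(x)+\omega(t)e\big),\qquad\lambda(x):=\lambda_0(d^\sharp/t,\,v^\sharp/t^2).
\]
The mapping $\lambda$ is continuous. It takes values in $\Lambda$, so the second relation in \eqref{star} holds. Let $x\in\Sigma_\omega$ be close to $\hat x$. Then $(d,v)\in\PP_t$. Also $\|v\|\le N$, because $\Delta_t\to q$ uniformly on the unit sphere and $h+\omega e=o(t^2)$. By \eqref{scaled} and the definition of $\eta$,
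\[
\la\lambda(x),h(x)+\omega(t)e\ra=\frac{t^2}2\la\lambda(x),\Delta_t(d)-v\ra\ge-\frac{t^2}2\eta(t).
\]
This is the first relation in \eqref{star}, and Lemma \ref{perturb} gives (b).
\end{proof}

\begin{remark}
(i) The proof of (a)$\Rightarrow$(c) does not use $\dim E/E_0<\infty$. Condition (c) is a continuous counterpart of the signed distance conditions of \cite{G06}.

(ii) In \eqref{tilde}, the objectives change only by constant multiples of $\omega(\|x-\hat x\|)$. This function is of class $C^2$ when $X$ is a Hilbert space. In that case the perturbation preserves the smoothness assumptions of \cite{HKLT}, so the converse also holds within the class of problems considered there.
\end{remark}

We end with the case of finitely many constraints, where the characterization is especially simple.

\begin{corollary}
Let $X=\R^n$, $Y=\R^p$ and $Q=-\R^k_+$, and let the data be of class $C^2$. Put $\mathcal L(x,\lambda):=\la\lambda,(F,H,G)(x)\ra$. A feasible point $\hat x$ is a local weak Pareto efficient solution of some second-order perturbation of $(P)$ if and only if there is a continuous mapping $\lambda\colon\mathcal C(\hat x)\to\Lambda$ such that
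\[
\inf_{d\in\mathcal C(\hat x)}\nabla^2_{xx}\mathcal L(\hat x,\lambda(d))(d,d)>-\infty.
\]
\end{corollary}

\begin{proof}
All the assumptions of Theorem \ref{converse} hold, so it suffices to compare the stated condition with (d). If $d\in\mathcal C(\hat x)$, then $tAd\in C$ for small $t$, because $C$ is polyhedral. Hence $(d,0)\in\PP$, and the mapping in (d) restricts to one with the stated property.

Conversely, let $\lambda$ be as stated and let $(d,v)\in\PP$. By \eqref{crit}, $d\in\mathcal C(\hat x)$ and $\la\lambda(d),v\ra\le0$. So $(d,v)\mapsto\lambda(d)$ satisfies (d).
\end{proof}

If the word ``continuous'' is deleted, this condition reduces, by scaling and the compactness of $\Lambda$, to the classical second-order Fritz John condition.

\end{document}
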